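# The price of not knowing the network in gradient sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient sparsifiers choose their message sizes from a model of the communication cost. We determine how much that model is worth when error feedback must keep the unsent residual below a fixed tolerance. The benchmark is the cheapest schedule in hindsight for the same gradient stream, and the algorithm may exceed the benchmark's tolerance by a factor $K$. Costs are nondecreasing subadditive functions of the number of entries sent, and silence is free.

For affine and packet costs in dimension $d$ there is a sharp threshold. The best competitive ratio of an online sparsifier that does not know the cost is $\tilde\Theta(\sqrt d)$ for fixed $1<K<\sqrt2$, and polylogarithmic for fixed $K>\sqrt2$. For general subadditive costs it is $\tilde\Theta(d^{1/(2m)})$ when $K^2$ is fixed strictly between the integers $m\ge1$ and $m+1$. If the cost is known, the ratio is polylogarithmic for every fixed $K>1$.

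For $K=O(\log^{3/2}d)$ we give a simple rule for the sparsity budget that is $O(\log d/\log\log d)$-competitive for all these costs at once. At polylogarithmic $K$, this order cannot be improved even by a randomized algorithm designed for the payload cost alone.

## 1 Introduction

The same training code is now run on clusters, across data centers and on battery-powered devices. These systems charge very differently for a message. Where set-up costs dominate, a node should send a few large messages. Where each bit is expensive, it should send only the entries that matter. A sparsity level that suits one system can therefore be wasteful on another.

Khirirat, Magnússon, Aytekin and Johansson [1] respond with Communication-aware Adaptive Tuning (CAT). It takes the cost $C(T)$ of sending $T$ entries as an input, and chooses $T$ to maximize the guaranteed descent per unit cost in the current iteration. Later methods adapt to measured bandwidth [2] or to local gradient information [3]. Sahu et al. [4] argue that sparsifiers should be judged over a whole run. They prove that a hard threshold is optimal in a simplified model, which counts only payload and treats the error-corrected gradients as fixed. Yi and Zhang [5] give competitive algorithms for tracking a vector, with the number of messages as the cost.

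These works leave open whether the cost model is needed at all. In network design, one tree can be near-optimal for all concave costs [6, 7]. We ask whether one sparsifier can be near-optimal on all networks, without seeing future gradients.

**Contributions:** We answer this question for error feedback with a uniform residual tolerance, comparing against the best schedule for the same gradient stream. The answer depends on the *slack* $K$, the factor by which the algorithm may exceed the benchmark's tolerance. Table 1 gives the exact exponent of $d$ for every fixed $K>1$ whose square is not an integer, and the exact order of the ratio at large polylogarithmic slack.

The main tool is a merging lemma: optimal schedules for different costs can be combined so that only their squared errors add. The results for constant slack also hold for low-rank messages. We close with consequences for multi-node stochastic gradient descent.

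**Table 1.** Best competitive ratio of an online sparsifier, in the worst case over streams and costs. Standard costs are the payload, affine and packet models. Admissible costs are all nondecreasing subadditive ones. In the first two rows $K$ is fixed.

| Slack | Cost known | Unknown standard cost | Unknown admissible cost |
|---|---|---|---|
| $1<K^2<2$ | polylog $d$ | $\tilde\Theta(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ |
| $m<K^2<m+1$, integer $m\ge2$ | polylog $d$ | polylog $d$ | $\tilde\Theta(d^{1/(2m)})$ |
| $K=\log^c d$, fixed $c\ge2$ | $\Theta\big(\frac{\log d}{\log\log d}\big)$ | $\Theta\big(\frac{\log d}{\log\log d}\big)$ | $\Theta\big(\frac{\log d}{\log\log d}\big)$ |

**Notation:** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\tilde\Theta$ hides powers of $\log d$. The number of entries of $v$ with magnitude above $\tau$ is $\#_\tau(v)$, and $\|v\|_0=\#_0(v)$. The vector $[v]_\tau$ keeps those entries and zeroes the rest. The vector $Q_T(v)$ keeps the $T$ entries of largest magnitude, or all of them if $T\ge d$. We often use
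$$\#_{\sigma+\tau}(u+v)\le\#_\sigma(u)+\#_\tau(v),\qquad \#_\tau(v)\le\|v\|^2/\tau^2. \tag{1}$$

## 2 Background

### 2.1 Sparsification with Error Feedback

A node produces updates $g^1,\dots,g^N\in\mathbb R^d$, typically stochastic gradients multiplied by the step size. Their running sum is $z^t$, with $z^0=0$.

A *schedule* is a sequence $y^0=0,y^1,\dots,y^N$, where $y^t$ is the sum of everything transmitted so far. Its message at time $t$ is $\Delta y^t=y^t-y^{t-1}$, and its *residual* is
$$e^t=z^t-y^t=e^{t-1}+g^t-\Delta y^t .$$
This is error feedback [8], with no restriction on the transmitted values. In its convergence analysis, compression enters through the size of the residual [4, 9]. We say that a schedule has *tolerance* $\delta>0$ if $\|e^t\|\le\delta$ for all $t$.

### 2.2 Communication Cost: Latency, Bandwidth and Packets

A message with $T$ nonzero entries costs $C(T)$, and a schedule costs $C[y]=\sum_tC(\|\Delta y^t\|_0)$. We call $C$ *admissible* if it is nondecreasing, $C(0)=0<C(1)$, and
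$$C(S+T)\le C(S)+C(T).$$
Thus silence is free, and joining two messages never costs more than sending both.

The payload, affine and packet models of [1] have the form
$$C(T)=c_0+c_1\lceil T/T_{\max}\rceil\qquad(T\ge1),$$
where $c_0,c_1\ge0$ are not both zero and $T_{\max}>0$. We call these costs *standard*. Admissible costs also describe, for example, a device that sends each message over the cheapest of several affine links.

A special role is played by
$$C_k(T)=\min\{T,k\},\qquad k\ge1\text{ real}.$$
The cost $C_1$ counts messages, and $C_d$ counts entries. For $k\le k'$,
$$C_k\le C_{k'}\le(k'/k)\,C_k. \tag{2}$$

### 2.3 Key Idea: Trading Accuracy for Knowledge of the Cost

Let $\mathrm{OPT}_C$ be the least cost of a schedule with tolerance $\delta$, chosen with full knowledge of $C$ and of the stream. Write $O_k=\mathrm{OPT}_{C_k}$. The numbers $O_k$ inherit the inequalities (2).

An algorithm is *online* if $y^t$ does not depend on later updates, and *oblivious* if it does not use $C$. It has *slack* $K\ge1$ and *ratio* $R$ for $C$ if, on every stream,
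$$\|e^t\|\le K\delta\ \text{ for all }t,\qquad C[y]\le R\cdot\mathrm{OPT}_C .$$
Slack is resource augmentation in the sense of [10]. Our algorithms are deterministic, so their guarantees also hold when the gradients depend on earlier messages. Our lower bounds allow randomized algorithms, with $\mathbf E\|e^t\|^2\le K^2\delta^2$ and expected cost.

The first lemma is the usual reduction to the costs $C_k$, as in [6].

**Lemma 1.** *If $C_k[y]\le R\,O_k$ for $k=1,\dots,d$, then $C[y]\le2R\cdot\mathrm{OPT}_C$ for every admissible $C$. For standard $C$, it suffices that the hypothesis holds for $k=1$ and $k=d$.*

Optimal schedules for different $k$ may send different coordinates at unrelated times. Nevertheless, they can be merged.

**Lemma 2.** *For every stream and all $1\le k_1<\dots<k_m\le d$, there is a schedule $y$ with tolerance $\sqrt m\,\delta$ such that $C_{k_i}[y]\le3m\,O_{k_i}$ for every $i$.*

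In particular, one schedule with tolerance $\sqrt2\,\delta$ is within a factor 12 of optimal for every latency, bandwidth and packet size. This schedule uses hindsight. The next two sections show what can be done online. All proofs are in the appendix.

## 3 Cost-Oblivious Sparsification

A single hard threshold cannot be competitive at slack $K<\sqrt d$. To control the residual on all streams, the threshold must be at most $K\delta/\sqrt d<\delta$. One coordinate of $z^t$ alternating between $\pm\delta$ then triggers a message at every step, although the optimum is silent.

We use a ladder of thresholds instead. Fix $b\ge16$ and set
$$H=\lfloor\log_bd\rfloor+1+2b,\qquad k_i=b^i,\qquad\tau_i=4\delta\sqrt{bH/k_i}\qquad(i\ge0).$$
At time $t$, form $p=e^{t-1}+g^t$ and proceed as follows.

**Step 1:** Find the largest $i$ with $\#_{\tau_i}(p)\ge k_i$, and set $T^t=\#_{\tau_{i+1}}(p)$. If there is no such $i$, set $T^t=0$.

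**Step 2:** Send $Q_{T^t}(p)$ and keep $e^t=p-Q_{T^t}(p)$.

This is ordinary top-$T$ sparsification with error feedback, and only the choice of $T$ is new. Taking the largest qualifying level resembles the step-up procedure of Benjamini and Hochberg [11]. Including some entries below the triggering threshold is an idea also used in the lazy updates of Cohen, Lee and Song [12].

**Theorem 1.** *The rule has slack $4bH$ and ratio $16H$ for every admissible cost. With $b=\max\{16,\sqrt{\log d}\}$, the slack is $O(\log^{3/2}d)$ and the ratio is $O(\log d/\log\log d)$.*

This loss is already forced by not knowing the future.

**Theorem 2.** *Let $h\ge1$ be an integer with $\lceil4K^2h^2\rceil^h\le d$. Every randomized online algorithm with slack $K$ has ratio at least $h/4$ for the payload cost $C(T)=T$. In particular, if $K\le\log^cd$ for a fixed $c$, the ratio is $\Omega(\log d/\log\log d)$.*

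### 3.1 Less slack with more memory

The slack can be reduced by storing logarithmically many earlier states, in the manner of the logarithmic method for data structures [13]. Now set
$$\ell=\lfloor\log_4d\rfloor,\qquad k_i=4^i,\qquad\tau_i=\delta\sqrt{32/k_i}.$$
The sender stores vectors $a_0,\dots,a_\ell$, initially zero, and we fix $a_{\ell+1}=0$.

**Step 1:** Find the largest $i\le\ell$ with $\#_{\tau_i}(z^t-a_i)\ge k_i$. If there is one, replace each of $a_0,\dots,a_i$ by $a_{i+1}+[z^t-a_{i+1}]_{\tau_{i+1}}$.

**Step 2:** Send the change in $a_0$, so that $y^t=a_0$.

**Theorem 3.** *This algorithm has slack $18\sqrt{\ell+1}$ and ratio $19(\ell+1)$ for every admissible cost.*

## 4 The Value of Communication Awareness

We now turn to constant slack. If the cost is known, any slack above one permits a polylogarithmic ratio.

**Theorem 4.** *For every admissible $C$ and every $\eta\in(0,1]$, there is a deterministic online algorithm, depending on $C$, with slack $1+\eta$ and ratio $O(\eta^{-4}\log^8d)$. The implied constant is absolute.*

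Our main theorem describes what is lost when the cost is withheld.

**Theorem 5.** *Let $m\ge1$ be an integer and $\eta\in(0,1]$.*

1. ***All costs.*** *One deterministic oblivious online algorithm has slack $(1+\eta)\sqrt m$ and ratio $O(m^3\eta^{-4}\log^9d)\cdot d^{1/(2m)}$ for every admissible cost.*
2. ***Standard costs.*** *One deterministic oblivious online algorithm has slack $(1+\eta)\sqrt2$ and ratio $O(\eta^{-4}\log^9d)$ for every standard cost.*
3. ***Lower bound.*** *Suppose that $K^2<m+1$ and $r=\lfloor(3d/4)^{1/(2m)}\rfloor\ge2$. There is a stream on which every schedule with slack $K$, even a random one chosen in hindsight, satisfies*
$$\mathbf E\,C[y]\ge\frac{r-1}{4}\Big(1-\frac{K^2}{m+1}\Big)\mathrm{OPT}_C>0$$
*for some admissible $C$. For $m=1$, this holds for one of the two standard costs $C_1$ and $C_d$.*

Theorems 1, 2, 4 and 5 give Table 1. For the cost models of [1], awareness is worth a factor $\tilde\Theta(\sqrt d)$ if the squared tolerance may grow by a fixed factor between one and two. Above two, it is worth at most a polylogarithmic factor.

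Part 3 with $m=\lceil2K^2\rceil$ also shows that a polylogarithmic ratio for all admissible costs requires $K^2=\Omega(\log d/\log\log d)$. The slack in Theorem 3 is therefore within a factor $O(\sqrt{\log\log d})$ of the least possible for such a ratio.

The algorithms in parts 1 and 2 evaluate offline optima on the past stream, and we do not claim that they are computationally efficient. The two rules of Section 3 take $O(d\log d)$ operations per step.

The same exponents govern low-rank compression, as used in [15].

**Proposition 1.** *Let the updates be $d\times d'$ matrices with $d\le d'$. Measure residuals in the Frobenius norm, and let a message of rank $T$ cost $C(T)$. Then Lemmas 1–2 and Theorems 3–5 hold with the same bounds, with thresholds applied to singular values.*

## 5 Oblivious Sparsification: Stochastic Gradients & Multiple Nodes

Consider $n$ nodes that minimize $F=\frac1n\sum_jf_j$. Node $j$ has its own admissible cost $C^{(j)}$, which nobody needs to know. At time $t$ it draws a sample loss $f_j^t$ and passes $g_j^t=\gamma\nabla f_j^t(x^{t-1})$ to its sparsifier. The server sets
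$$x^t=x^0-\frac1n\sum_{j=1}^ny_j^t. \tag{3}$$

**Theorem 6.** *Suppose that all nodes use the rule of Theorem 1 or Theorem 3, with slack $K$ and ratio $R$. Then each link costs at most $R$ times the optimum for its realized stream. Moreover, the following hold for $\gamma\le1/(2L)$.*

1. ***Non-convex.*** *Let $F$ be $L$-smooth and bounded below by $F^\star$. Conditionally on the past, let the nodes' stochastic gradients be independent and unbiased, with variance at most $\sigma^2$. Then*
$$\frac1N\sum_{t=0}^{N-1}\mathbf E\|\nabla F(x^t)\|^2\le\frac{4(F(x^0)-F^\star)}{\gamma N}+\frac{2\gamma L\sigma^2}{n}+2L^2K^2\delta^2 .$$
2. ***Strongly convex.*** *Let every $f_j^t$ be $L$-smooth and every $\frac1n\sum_jf_j^t$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. Consider any other run of (3) with the same start, step size and samples, whose schedules $y_j'$ have tolerance $\delta/2$ on their own streams. Then, for every $j$,*
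$$C^{(j)}[y_j]\le R\Big(C^{(j)}[y_j']+8K\kappa\gamma LN\,C^{(j)}(d)\Big).$$

Part 1 is the usual error-feedback estimate [4, 9]. We include it to show that the slack affects only the compression term.

Part 2 compares two actual runs, each with its own iterates. For the usual horizon $\gamma N=\mu^{-1}\log(1/\epsilon)$, the additive term amounts to $8RK\kappa^2\log(1/\epsilon)$ dense messages, however small $\gamma$ and $\delta$ are. It is informative when the competing run costs more than that.

## 6 Conclusions

Under a uniform residual tolerance, knowledge of the network can be exchanged for accuracy. For latency, bandwidth and packet size, the critical price is a factor two in squared tolerance. For general subadditive costs, each further unit of squared tolerance lowers the exponent of the ratio from $1/(2m)$ to $1/(2m+2)$. With slack $O(\log^{3/2}d)$, a cost-free choice of $T$ attains the best worst-case order available to any online method.

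These results are asymptotic. The constants and the logarithmic powers in Section 4 are large, and we report no experiments. We have not determined the online ratio at integer values of $K^2$. Except in Theorem 6(2), comparisons are made on a common gradient stream. In particular, we make no claim against CAT on its own trajectory, since CAT keeps no residual.

# Appendix

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

It suffices to find $\lambda_k\ge0$ with $C\le\sum_k\lambda_kC_k\le2C$ on $\{0,\dots,d\}$. Indeed, if $o$ is optimal for $C$, then
$$C[y]\le\sum_k\lambda_kC_k[y]\le R\sum_k\lambda_kC_k[o]\le2R\,C[o].$$

Admissibility gives $C(T)\le\lceil T/S\rceil C(S)\le(1+T/S)C(S)$. Set $\hat C(0)=0$ and
$$\hat C(T)=\min_{1\le S\le d}(1+T/S)C(S)\qquad(T\ge1).$$
Then $C\le\hat C\le2C$, and $\hat C$ is nondecreasing and concave. Let $s_k=\hat C(k)-\hat C(k-1)$ for $k\le d$, and let $s_{d+1}=0$. We obtain $\hat C=\sum_{k=1}^d(s_k-s_{k+1})C_k$, with nonnegative coefficients.

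For a standard cost, use $(c_0+c_1)C_1+(c_1/T_{\max})C_d$ and the inequality $\lceil x\rceil\le1+x\le2\lceil x\rceil$ for $x>0$. ∎

### A.2 Proof of Lemma 2

**Cuts.** Let $o_i$ be optimal for $C_{k_i}$. Scan time while adding up the sizes of its messages. When the sum reaches or exceeds $k_i$, call the current time an *$i$-cut* and reset the sum.

Each completed group costs at least $k_i$, so there are at most $O_{k_i}/k_i$ such cuts. At all other times the messages of $o_i$ have size below $k_i$, so their total size is at most $O_{k_i}$.

Let $\mathcal T_i$ be the set of all $l$-cuts with $l\ge i$. By (2),
$$k_i|\mathcal T_i|\le(m-i+1)\,O_{k_i}. \tag{4}$$
The set $\mathcal T_i$ divides $\{0,\dots,N\}$ into intervals, each beginning at $0$ or at an element of $\mathcal T_i$.

**Construction.** Put $y_m=o_m$ and proceed downwards. For each interval $I$ of $\mathcal T_i$, let $S_I$ be the set of coordinates in which $y_{i+1}$ is not constant on $I$. Let $P_I$ be the projection onto these coordinates, and set
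$$y_i^t=P_Io_i^t+(\mathrm{Id}-P_I)\,y_{i+1}^t\qquad(t\in I).$$
Then $y_i^0=0$, and orthogonality gives
$$\|z^t-y_i^t\|^2\le\|z^t-o_i^t\|^2+\|z^t-y_{i+1}^t\|^2 .$$
Hence $y=y_1$ has tolerance $\sqrt m\,\delta$.

**Cost.** For $i<m$ and a time $t\notin\mathcal T_i$, we have $\Delta y_i^t=P_I\Delta o_i^t$. Thus, for every $i\le m$, the messages of $y_i$ outside $\mathcal T_i$ have total size at most $O_{k_i}$. Together with (4), this gives
$$C_{k_l}[y_l]\le(m-l+2)\,O_{k_l}.$$
Since $\mathcal T_i\supseteq\mathcal T_{i+1}$, it also gives $\sum_I|S_I|\le O_{k_{i+1}}$ at stage $i$.

At a time $t\in\mathcal T_i$ that separates intervals $I$ and $I'$,
$$\|\Delta y_i^t\|_0\le\|\Delta y_{i+1}^t\|_0+|S_I|+|S_{I'}| .$$
For $l>i$ it follows that
$$C_{k_l}[y_i]\le C_{k_l}[y_{i+1}]+2O_{k_{i+1}}+O_{k_i}\le C_{k_l}[y_{i+1}]+3O_{k_l}.$$
Applying this for $i=l-1,\dots,1$ yields $C_{k_l}[y]\le(m+2l-1)O_{k_l}\le3m\,O_{k_l}$. ∎

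## B Proof of Theorem 1

Let $\ell=\lfloor\log_bd\rfloor$ and $\nu=1/(4H)$. Only levels $0,\dots,\ell$ can be selected. A message at level $l$ has size $T\ge k_l$.

**Residual.** After every step, $\#_{\tau_i}(e^t)<k_i$ for all $i$. This is immediate if nothing is sent. Otherwise, it holds above the selected level $l$ by maximality, and at the other levels because no remaining entry exceeds $\tau_{l+1}$.

In particular, no entry exceeds $\tau_0$. At most $k_{i+1}$ entries have magnitude in $(\tau_{i+1},\tau_i]$, and at most $d<k_{\ell+1}$ have magnitude at most $\tau_\ell$. Hence
$$\|e^t\|^2\le\sum_{i=0}^\ell k_{i+1}\tau_i^2=16b^2H(\ell+1)\delta^2\le(4bH\delta)^2. \tag{5}$$

**Effect of one message.** Fix a schedule $o$ with tolerance $\delta$, and let $w^t=z^t-o^t$. By (1),
$$\#_{\tau_i/2}(w^t)\le\nu k_i/b. \tag{6}$$
We follow $u=o-y$ and the counts $n_i=\#_{\tau_i/2}(u)$. At each time, let $o$ move first. Then $u=p-w^t$ just before our message, and $u=e^t-w^t$ just after it.

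Consider one of our messages, of level $l$ and size $T$. Call a coordinate $j$ *noisy* if $|w_j^t|>\tau_{l+1}/2$. By (6), at most $\nu k_l\le\nu T$ coordinates are noisy. A transmitted coordinate that is not noisy has $|u_j|>\tau_{l+1}/2$ before the message and $|u_j|\le\tau_{l+1}/2$ after it. Using $\tau_{i+1}\le\tau_i/4$, we obtain three facts.

(a) *Each $n_i$ grows by at most $\nu\min\{T,k_i\}$.* A coordinate can enter this count only if it is transmitted, is noisy, and satisfies $|w_j^t|>\tau_i/2$.

(b) *The count $n_l$ is at least $(1-\nu)k_l$ before the message and at most $\nu k_l$ after it.* Before the message, at least $k_l$ coordinates have $|p_j|>\tau_l$, and those that are not noisy are counted. Afterwards, every coordinate that is not noisy has $|u_j|\le\frac32\tau_{l+1}\le\tau_l/2$.

(c) *The count $n_{l+1}$ is at most $2k_{l+2}$ before the message and falls by at least $(1-2\nu)T$.* For the first claim, (1), (6) and the maximality of $l$ give
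$$n_{l+1}\le\#_{\tau_{l+2}}(p)+\#_{\tau_{l+2}}(w^t)\le2k_{l+2}.$$
For the second, at least $(1-\nu)T$ coordinates leave the count and at most $\nu T$ enter it.

**Two potentials per level.** Let $M_i$ be the number of our level-$i$ messages and $V_i$ their total size. Put
$$W(k)=2C_k[o]+\nu C_k[y].$$
The potentials $\min\{n_i,k_i\}$ and $\min\{n_{i+1},2k_{i+2}\}$ start at zero and remain nonnegative. A message of $o$ of size $T'$ raises them by at most $\min\{T',k_i\}$ and $2\min\{T',k_{i+2}\}$, respectively.

By (a), their total increases are therefore at most $W(k_i)$ and $W(k_{i+2})$. By (b) and (c), their total decreases are at least $k_iM_i/2$ and $V_i/2$. Thus
$$k_iM_i\le2W(k_i),\qquad V_i\le2W(k_{i+2}).$$

**Summation.** Fix $k\ge1$. Level $i$ contributes at most $\min\{kM_i,V_i\}$ to $C_k[y]$. By (2), $W(k)$ is nondecreasing and $W(k)/k$ is nonincreasing. There are four cases:

- If $k\le k_i$, then $kM_i\le2W(k)$.
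- If $k_i<k\le k_{i+1}$, then $kM_i\le2bW(k)$.
- If $k_{i+1}<k<k_{i+2}$, then $V_i\le2bW(k)$.
- If $k\ge k_{i+2}$, then $V_i\le2W(k)$.

Each of the two middle cases occurs for at most one level. Hence
$$C_k[y]\le2H\,W(k)=4H\,C_k[o]+\tfrac12C_k[y].$$
Taking $o$ optimal for $C_k$ gives $C_k[y]\le8H\,O_k$, and Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

Let $B=\lceil4K^2h^2\rceil$. Identify $B^h$ coordinates with the leaves of a complete $B$-ary tree of height $h$, where leaves have height $0$. Put $\alpha_l=\delta/(hB^{l/2})$.

Visit the nodes in depth-first post-order, one per time step. At a node of height $l<h$, the update adds $\alpha_l\sigma_{j,l}$ to each leaf $j$ in its subtree, where the $\sigma_{j,l}$ are independent uniform signs. The update at the root is zero.

**Offline cost.** When leaf $j$ is visited, send its final value. This costs at most $B^h$ in total. At any time, the visited leaves whose height-$l$ update is still pending lie below a single node of height $l$. The residual therefore has norm at most $\sum_{l<h}\alpha_lB^{l/2}=\delta$.

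**Online cost.** Let $s_{j,l}$ be the time at which the height-$l$ ancestor of $j$ is visited. Fix a node $v$ of height $l+1$, visited at time $t+1$, and a leaf $j$ below it.

The sign $\sigma_{j,l}$ is independent of everything before time $s_{j,l}$. So, with probability at least $1/2$,
$$\big|e_j^{\,s_{j,l}-1}+\alpha_l\sigma_{j,l}\big|\ge\alpha_l .$$
No further update changes coordinate $j$ up to time $t$. On this event, either $j$ is transmitted during $[s_{j,l},s_{j,l+1}-1]$, or $|e_j^t|\ge\alpha_l$.

The expected number of leaves of the second kind is at most
$$K^2\delta^2/\alpha_l^2=K^2h^2B^l\le B^{l+1}/4 .$$
In expectation, at least a quarter of the leaves below $v$ are therefore transmitted in their windows. For a fixed leaf, the windows for $l=0,\dots,h-1$ are disjoint. The expected payload is thus at least $hB^h/4$, and some fixed choice of signs attains this bound. ∎

## D Proof of Theorem 3

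If Step 1 selects level $i$, then $\#_{\tau_{i+1}}(z^t-a_{i+1})<k_{i+1}$. This follows from maximality if $i<\ell$, and from $k_{\ell+1}>d$ if $i=\ell$. By induction on time, we always have
$$\|a_l-a_{l+1}\|_0\le k_{l+1}\quad(0\le l\le\ell),\qquad\text{hence}\qquad\|a_0-a_l\|_0\le\tfrac43k_l\quad(0\le l\le\ell+1). \tag{7}$$
Moreover, whenever $a_l$ is assigned at a time $s$, including $s=0$,
$$\#_{\tau_{l+1}}(z^s-a_l)=0. \tag{8}$$

**Residual.** After Step 1 we have $\#_{\tau_l}(z^t-a_l)<k_l$ for all $l$. Thus $\#_{\tau_0}(e^t)=0$, and $\#_{\tau_l}(e^t)\le\frac73k_l$ by (1) and (7). Grouping entries as in (5),
$$\|e^t\|^2\le\tfrac73\sum_{l=0}^\ell k_{l+1}\tau_l^2=\tfrac73\cdot128\,(\ell+1)\delta^2\le18^2(\ell+1)\delta^2 .$$

**Cost.** Suppose that level $i$ is selected at time $t$. By (7), the message has size at most $k_{i+1}+\frac43k_{i+1}=\frac{28}3k_i$.

Let $s<t$ be the previous time at which $a_i$ was assigned. Let $o$ be optimal for $C$, and put $w=z-o$. For the old value of $a_i$,
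$$z^t-a_i=(z^s-a_i)+(w^t-w^s)+(o^t-o^s).$$
Since $\tau_i=2\tau_{i+1}$, inequalities (1) and (8) give
$$k_i\le\frac{4\delta^2}{\tau_{i+1}^2}+\|o^t-o^s\|_0=\frac{k_i}2+\|o^t-o^s\|_0 .$$
Our message therefore has size at most $19\|o^t-o^s\|_0$. By admissibility, it costs at most 19 times what $o$ spends during $(s,t]$. For fixed $i$ these intervals are disjoint. Summing over the $\ell+1$ levels proves the claim. ∎

## E Proof of Theorem 4

Rescale so that $\delta=1$ and $C(1)=1$. Then $1\le C(T)\le T$ for $T\ge1$. Let $\bar y$ be the output of Theorem 3, and put $\zeta=z-\bar y$. We correct $\bar y$ by running online gradient steps [14] on several time scales.

**Algorithm.** Set
$$D=18\sqrt{\lfloor\log_4d\rfloor+1}+1,\quad J=\lceil\log_2d\rceil,\quad\rho=\frac{\eta}{2(J+1)},\quad P=\Big\lceil\frac{16D^2}{\rho^2}\Big\rceil .$$
For $i=0,\dots,J$, let
$$T_i=\max\{T\le d:C(T)\le2^{i+1}\},\qquad\mathcal B_i=\{\xi:\|\xi\|\le2D,\ \|\xi\|_1\le2D\sqrt{T_i}\}.$$
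Maintain $\xi_i\in\mathcal B_i$, initially zero, and define the correction $x=\sum_iQ_{PT_i}(\xi_i)$.

At time $t$, perform *rounds* for as long as $\|\zeta^t-x\|>1+\eta$. Rounds are numbered consecutively over the whole run. Round $s$ records the unit vector
$$u_s=\frac{\zeta^t-x}{\|\zeta^t-x\|}.$$
Then, for each $i$ such that $2^i$ divides $s$, it replaces $\xi_i$ by the projection of $\xi_i+\rho\bar u$ onto $\mathcal B_i$. Here $\bar u$ is the average of the last $2^i$ recorded vectors.

When the rounds stop, set $y^t=\bar y^t+x$. The residual is then at most $1+\eta$. We must bound the number of rounds and their cost.

**Decomposing the benchmark.** Let $o$ be optimal for $C$, and put $q=o-\bar y$. Then
$$\|\zeta^t-q^t\|\le1,\qquad\|q^t\|\le D,\qquad W:=C[q]=O(\log d)\,\mathrm{OPT}_C .$$
Let $c^t$ be the cost of $q$ up to time $t$. Let $q_i^t$ be the value of $q$ at the earliest time $t'$ with $\lfloor c^{t'}/2^i\rfloor=\lfloor c^t/2^i\rfloor$. Every nonzero message costs at least one, so $q_0=q$.

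Put $v_i=q_i-q_{i+1}$ for $i<J$, and $v_J=q_J$. Then $q=\sum_iv_i$. Each $v_i$ starts at zero and changes only when $\lfloor c^t/2^i\rfloor$ does, hence at most $W/2^i$ times.

For $i<J$, the vector $v_i^t$ is a sum of messages of total cost below $2^{i+1}$, so $\|v_i^t\|_0\le T_i$. The same holds for $i=J$, because $T_J=d$. Since $\|v_i^t\|\le2D$, we conclude that $v_i^t\in\mathcal B_i$.

**Number of rounds.** Consider the first $S$ rounds, and use the subscript $s$ for values at the start of round $s$. Each round satisfies
$$\langle u_s,q_s-x_s\rangle\ge\|\zeta_s-x_s\|-1>\eta. \tag{9}$$

Fix $i$ and split the rounds into consecutive batches of length $2^i$. For a batch $G$, let $v$ and $\xi$ be the values of $v_i$ and $\xi_i$ in its first round. Let $\xi^+$ be the projection of $\xi+\rho2^{-i}\sum_{s\in G}u_s$ onto $\mathcal B_i$; we use this definition also if the last batch is incomplete. Projection does not increase the distance to $v$, so
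$$\sum_{s\in G}\langle u_s,v-\xi\rangle\le\frac{2^i}{2\rho}\big(\|\xi-v\|^2-\|\xi^+-v\|^2\big)+\frac{\rho|G|}2 .$$

Sum over the batches. If $v_i$ never changed from zero, the squared distances would telescope to a nonpositive number. Each change adds at most $16D^2$ to that sum. It also alters the comparator inside at most one batch, which adds at most $4D\cdot2^i$. There are at most $W/2^i$ changes, so
$$\sum_{s\le S}\langle u_s,v_{i,s}-\xi_{i,s}\rangle\le\frac{\rho S}2+W\Big(\frac{8D^2}\rho+4D\Big)\le\frac{\rho S}2+\frac{12D^2W}\rho. \tag{10}$$

Every entry discarded by $Q_T(\xi)$ has magnitude at most $\|\xi\|_1/T$, so $\|\xi-Q_T(\xi)\|\le\|\xi\|_1/\sqrt T$. Truncating $\xi_i$ therefore changes it by at most $2D/\sqrt P\le\rho/2$. Adding (10) over $i$ and using (9) gives
$$\eta S\le(J+1)\big(\rho S+12D^2W/\rho\big),\qquad\text{so}\qquad S\le12D^2W/\rho^2 .$$
In particular the rounds terminate, and we may take $S$ to be their total number.

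**Cost.** The term $Q_{PT_i}(\xi_i)$ changes at most $S/2^i$ times. Each change has at most $2PT_i$ nonzero entries, and so costs at most $2P\cdot2^{i+1}$. By subadditivity,
$$C[y]\le C[\bar y]+4P(J+1)S=O(\eta^{-4}\log^8d)\,\mathrm{OPT}_C.\qquad∎$$

## F Proof of Theorem 5

We first turn Lemma 2 into an online statement.

**Lemma 3.** *For $1\le k_1<\dots<k_m\le d$ and $\eta\in(0,1]$, one deterministic online algorithm has slack $(1+\eta)\sqrt m$ and ratio $O(m^3\eta^{-4}\log^9d)$ for each $C_{k_i}$.*

*Proof.* Let $O_{k_i}(t)$ be the optimum for the stream up to time $t$. These numbers are nondecreasing in $t$, and by (2) they are within a factor $d$ of one another. While they are zero, we have $\|z^t\|\le\delta$ and send nothing.

Afterwards, let $B_i(t)$ be the least power of two that is at least $O_{k_i}(t)$. An *epoch* $E$ is a maximal time interval on which all the $B_i$ are constant. Define the admissible cost
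$$C_E=\sum_iC_{k_i}/B_i(E).$$
Let $y_E$ be the output of Theorem 4 for the cost $C_E$ and benchmark tolerance $\sqrt m\,\delta$, run from time zero to the end of $E$. During $E$, output $y^t=y_E^t$. This is online and has the claimed slack.

Write $R_1$ for the ratio in Theorem 4. Apply Lemma 2 to the stream up to the end of $E$. It gives a schedule with tolerance $\sqrt m\,\delta$ and $C_E$-cost at most $3m^2$. Hence
$$C_{k_i}[y_E]\le3m^2R_1\,B_i(E).$$

Our first message in an epoch is the difference between the positions of two simulated runs, or between one such position and zero. By subadditivity, it costs no more than those runs have spent so far. Our other messages are those of the current run. Thus
$$C_{k_i}[y]\le2\sum_EC_{k_i}[y_E]\le6m^2R_1\sum_EB_i(E).$$

While $B_i$ is fixed, each $B_j$ is nondecreasing and stays within a factor $2d$ of it. So at most $m(2\log_2d+3)$ epochs share one value of $B_i$. The distinct values of $B_i$ sum to at most $4O_{k_i}(N)$, and the lemma follows. ∎

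### Proof of Theorem 5-1

Apply Lemma 3 with $k_i=d^{(2i-1)/(2m)}$. Every $k\in[1,d]$ is within a factor $d^{1/(2m)}$ of some $k_i$. By (2), the ratio for $C_k$ is at most $d^{1/(2m)}$ times the ratio for $C_{k_i}$. Now use Lemma 1. ∎

### Proof of Theorem 5-2

Apply Lemma 3 with $k_1=1$ and $k_2=d$, and use the second part of Lemma 1. ∎

### Proof of Theorem 5-3

Take disjoint coordinate blocks $i=0,\dots,m$ of sizes $n_i=r^{2i}$. They fit, because $\sum_in_i\le\frac43r^{2m}\le d$. Let $N$ be a positive multiple of $2r^m$. For $t=1,\dots,N$, let every coordinate of $z^t$ in block $i$ equal
$$(-1)^{\lfloor(t-1)/r^i\rfloor}\,\delta/\sqrt{n_i},$$
and let all other coordinates be zero. Block $i$ has norm $\delta$ and changes $N/r^i$ times. Since $\|z^1\|>\delta$, all optima are positive.

**The optima.** The schedule that leaves block $i$ at zero and follows the other blocks exactly has tolerance $\delta$. Hence
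$$O_{n_i}\le\sum_{l\ne i}\frac N{r^l}\min\{n_l,n_i\}=Nr^i\sum_{l\ne i}r^{-|l-i|}\le\frac{2Nr^i}{r-1}. \tag{11}$$

**Any single schedule.** Let $y$ have slack $K$, and put $\chi=1-K^2/(m+1)$. On some block $i$, its expected squared residual, averaged over time, is at most $(1-\chi)\delta^2$.

Split time into consecutive periods of length $2r^i$. Suppose that the messages of one period touch $q$ coordinates of block $i$. In each untouched coordinate, $y$ is constant, while $z$ takes the values $\pm\delta/\sqrt{n_i}$ equally often. The mean squared residual on the block in that period is therefore at least $(1-q/n_i)\delta^2$.

It follows that the average of $\mathbf E\,q$ over the periods is at least $\chi n_i$. Each period has $C_{n_i}$-cost at least $q$, by subadditivity. So
$$\mathbf E\,C_{n_i}[y]\ge\frac N{2r^i}\,\chi n_i=\frac{\chi Nr^i}2 .$$
Dividing by (11) gives the stated ratio.

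For $i=0$ the cost is $C_1$. For $i=m$, both estimates remain valid with $C_d$ in place of $C_{n_m}$. This proves the last assertion for $m=1$. ∎

## G Proof of Proposition 1

Interpret $\#_\tau$, $[\cdot]_\tau$ and $Q_T$ in terms of singular values. Read $\|\cdot\|_0$ as the rank and $\|\cdot\|_1$ as the nuclear norm. The first inequality in (1) is then Weyl's inequality for singular values, and the second is immediate. The proofs of Lemma 1, Theorem 3 and Theorem 4 apply as written.

In Lemma 2, let $P_I$ act by left multiplication with the orthogonal projector onto the span of the columns of all differences $y_{i+1}^t-y_{i+1}^s$, for $s,t\in I$. Replace $|S_I|$ by the dimension of that span. This dimension is at most the total rank of the messages of $y_{i+1}$ in $I$ after its first time. Moreover, $P_Iv$ has rank at most $\min\{\operatorname{rank}v,|S_I|\}$. These facts and orthogonality are all that the proof uses. Lemma 3 and parts 1 and 2 of Theorem 5 follow.

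For part 3, put the stream on the diagonal and consider the principal submatrix of each block. Their squared residuals sum to at most $\|e^t\|^2$. In one period, let $\Pi$ project onto the span of the columns of the block-$i$ submatrices of all messages, and let $q=\operatorname{rank}\Pi$. The period has $C_{n_i}$-cost at least $q$. On that block, $(\mathrm{Id}-\Pi)y$ is constant, so the mean squared residual is at least
$$\|\mathrm{Id}-\Pi\|_F^2\,\delta^2/n_i=(1-q/n_i)\,\delta^2 .$$
The rest of the argument is unchanged. ∎

## H Proof of Theorem 6

The statement about realized streams is Theorem 1 or Theorem 3, applied to each node. Let $F^t=\frac1n\sum_jf_j^t$ and $\tilde x^t=x^0-\frac1n\sum_jz_j^t$. Then
$$\tilde x^t=\tilde x^{t-1}-\gamma\nabla F^t(x^{t-1}),\qquad\|x^t-\tilde x^t\|\le K\delta .$$

### Proof of Theorem 6-1

Write $x=x^{t-1}$ and $\tilde x=\tilde x^{t-1}$. By smoothness, conditionally on the past,
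$$\mathbf E F(\tilde x^t)\le F(\tilde x)-\gamma\langle\nabla F(\tilde x),\nabla F(x)\rangle+\frac{L\gamma^2}2\Big(\|\nabla F(x)\|^2+\frac{\sigma^2}n\Big).$$
The inner product is at least $\frac12\|\nabla F(x)\|^2-\frac12L^2K^2\delta^2$. Since $\gamma\le1/(2L)$,
$$\frac\gamma4\|\nabla F(x)\|^2\le F(\tilde x)-\mathbf E F(\tilde x^t)+\frac{L\gamma^2\sigma^2}{2n}+\frac\gamma2L^2K^2\delta^2 .$$
Take expectations and sum over $t$. ∎

### Proof of Theorem 6-2

Use primes for the competing run. The map $x\mapsto x-\gamma\nabla F^t(x)$ is a contraction with factor $1-\gamma\mu$, so
$$\|\tilde x^t-\tilde x'^{\,t}\|\le(1-\gamma\mu)\|\tilde x^{t-1}-\tilde x'^{\,t-1}\|+\gamma L\big(K+\tfrac12\big)\delta .$$
Hence $\|\tilde x^t-\tilde x'^{\,t}\|\le2\kappa K\delta$ and $\|x^t-x'^{\,t}\|\le4\kappa K\delta$. The two updates of node $j$ therefore differ by at most $4\gamma L\kappa K\delta$ at each step.

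Build a schedule for our stream by copying the messages of $y_j'$. Also accumulate the differences between the two updates, and add this sum to the message whenever its norm exceeds $\delta/2$, resetting it to zero. The resulting schedule has tolerance $\delta$. It makes at most $8K\kappa\gamma LN$ such additions, each costing at most $C^{(j)}(d)$. Our cost is at most $R$ times the cost of this schedule. ∎
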